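\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ipD}[2]{\langle #1,#2\rangle_{\D}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\hTheta}{\widehat{\Theta}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\alg}{\textsc{LewisFTRL}}
\newcommand{\cew}{\textsc{ContextEW}}

\title{A Short Proof of First- and Second-Order Bounds\\ for Adversarial Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed contextual bandits with adversarial linear losses and i.i.d.\ contexts from a known distribution on $\R^d$. For log-concave contexts, \citet{OMENW23} state regret bounds of order $\tO(K\sqrt{dV_T})$ and $\tO(K\sqrt{dL_T^*})$, where $V_T$ is the cumulative squared error of the learner's loss predictions and $L_T^*$ is the loss of the best policy. We give a short, elementary proof of the sharper rates $\tO(\sqrt{dKV_T})$ and $\tO(\sqrt{dKL_T^*})$ that does not need log-concavity. The algorithm has to change: we show that the original one does not meet its stated guarantees, even for contexts that are uniform on a square. Ours is follow-the-regularized-leader with an entropy that is rescaled by Lewis weights. The same weights yield an unbiased loss estimator whose local norm is always bounded, so the proof uses no concentration inequality.
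\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, picks one of $K$ arms, and observes the loss of that arm alone. Its regret is measured against the best fixed map from contexts to arms. We work in the model of \citet{NO20}, where the contexts are i.i.d.\ vectors in $\R^d$ and an adversary assigns a new linear loss function to every arm in every round. Over $T$ rounds, their algorithm has regret $\tO(\sqrt{dKT})$.

On easy data one would like to replace $T$ by the loss $L_T^*$ of the best policy (a \emph{first-order} bound), or by the cumulative squared error $V_T$ of a sequence of loss predictions (a \emph{second-order} bound). Without contexts, such bounds follow from log-barrier regularization for multi-armed bandits \citep{FLLST16,WL18}, and from self-concordant barriers \citep{RS13} or truncated continuous exponential weights \citep{IHSY20} for linear bandits. For finite policy classes, first-order bounds are due to \citet{ABL18} in the adversarial case. Oracle-efficient methods for stochastic losses were given by \citet{FK21} and \citet{M27}.

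The closest work to ours is that of \citet{OMENW23}, who carry the method of \citet{IHSY20} over to the present model. Their main theorem asserts regret $\tO(K\sqrt{dV_T})$ for log-concave contexts. The argument combines a log-concavity lemma, tail and moment bounds for log-concave vectors, a comparison of truncated and untruncated covariances, and Freedman's inequality. \citet{KRTVC24} build on the same algorithm. More recently, \citet{EMOW25} removed log-concavity from the first-order result by a reduction to a linear bandit, which they again solve by truncated continuous exponential weights. In our model that bandit has dimension $dK$, and the resulting rate is $\tO(dK\sqrt{L_T^*})$.

\paragraph{Main Contributions.}
With $\Lambda=\ln(KT)$, we prove the second-order bound
\begin{equation}\label{eq:intro}
R_T=O\big(\Lambda\sqrt{dKV_T}+dK\Lambda^2\big)
\end{equation}
against an adaptive adversary, for arbitrary predictions and with no prior knowledge of $V_T$. For non-negative losses the same bound follows with $L_T^*$ in place of $V_T$. This establishes the rates stated by \citet{OMENW23}, improves them by a factor $\sqrt K$, and drops log-concavity. The proof consists of three short lemmas and a telescoping sum.

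Our theorem concerns a different algorithm from theirs, and this cannot be avoided. Their log-concavity lemma is incorrect, and Theorem~\ref{thm:counter} shows that their two regret theorems are false as statements about their algorithm \cew.

\paragraph{Techniques.}
A second-order bound is easy to prove if the local norm of the loss estimate is always bounded by the size of the observed loss, as it is for self-concordant barriers \citep{AHR08,RS13}. The usual least-squares estimate lacks this property, because a rare context can have very large leverage. We therefore normalize the context to unit length in a suitable norm $\|B_ax\|$, and multiply the entropy of arm $a$ at context $x$ by that same norm. The matrices $B_a$ come from the determinant maximization behind $\ell_1$ Lewis weights \citep{L78,CP15}. Its optimality condition gives both the unbiasedness of the estimate and the stability of the update.

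Lewis weights were used to build barriers for linear programming by \citet{LS19}, and a different log-determinant regularizer was used for linear contextual bandits by \citet{LWZ23}. \citet{BH26} obtain worst-case bounds for finite policy classes by a related device: they optimize context- and arm-dependent perturbation scales under a logarithmic penalty, and hold the scales fixed in the one-step analysis. Our remaining ingredients are standard. They are optimistic updates \citep{RS13}, averaging over an independent context \citep{NO20}, and self-confident learning rates \citep{ACG02}.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the model and states the counterexample. Section~\ref{sec:results} presents the algorithm and its guarantees, Section~\ref{sec:analysis} proves them, and Section~\ref{sec:discussion} closes with some remarks. The appendices verify the counterexample and treat predictions that leave the range of the losses.

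\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $[K]=\{1,\dots,K\}$, $\Delta^K$ for the probability simplex in $\R^K$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. For a tuple $B=(B_1,\dots,B_K)$ of symmetric positive definite $d\times d$ matrices and a tuple $\delta=(\delta_1,\dots,\delta_K)$ of vectors in $\R^d$, we put $\|B^{-1}\delta\|^2=\sum_a\|B_a^{-1}\delta_a\|^2$. Fractions with denominator $\|B_ax\|$ are taken to be zero at $x=0$.

\subsection{Setting}

The learner knows a distribution $\D$ on $\R^d$. Each round $t\in[T]$ has three steps:
\begin{enumerate}
\item The adversary picks hidden vectors $\theta_t=(\theta_{t,a})_{a\in[K]}$, and the learner fixes predictions $m_t=(m_{t,a})_{a\in[K]}$ of them. Both may depend on the past and may be random.
\item A context $X_t\sim\D$ is drawn independently of everything so far and shown to the learner.
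\item The learner picks $A_t\in[K]$ and observes $\ell_t(X_t,A_t)$, where $\ell_t(x,a)=\ip{x}{\theta_{t,a}}$.
\end{enumerate}
Let $L_T=\E\sum_t\ell_t(X_t,A_t)$, and let $L_T^*=\E\sum_t\ell_t(X_t,\pi^*(X_t))$ for a fixed policy $\pi^*:\R^d\to[K]$ that minimizes this quantity. The regret, the prediction errors and their cumulative second moment are
\[
R_T=L_T-L_T^*,\qquad r_t=\ip{X_t}{\theta_{t,A_t}-m_{t,A_t}},\qquad V_T=\E\sum_{t=1}^Tr_t^2 .
\]
We write $\E_t$ for expectation given everything that precedes the draw of $X_t$, including $\theta_t$ and $m_t$, and $\E_X$ for the average over an independent $X\sim\D$. For a randomized policy $\pi$, define
\[
\ipD{\pi}{\theta}=\E_X\sum_a\pi(a|X)\ip{X}{\theta_a}.
\]
If $\pi_t$ is chosen before $X_t$ is drawn and $A_t\sim\pi_t(\cdot|X_t)$, then $R_T=\E\sum_t\ipD{\pi_t-\pi^*}{\theta_t}$.

\paragraph{Assumptions}
As in \citet{OMENW23}, $\|X\|\le\sigma$ and $|\ell_t(X,a)|\le1$ almost surely, and the smallest eigenvalue $\lambda_{\min}$ of $\E_X[XX^\top]$ is positive. Neither $\sigma$ nor $\lambda_{\min}$ enters our bounds. To exclude trivial cases we take $K\ge2$ and $T\ge4$, so that $\Lambda=\ln(KT)\ge2$.

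\subsection{The Original Algorithm}

Given $X_t$, \cew{} draws $Q\in\Delta^K$ with density proportional to $\exp(-\sum_aq_a\ip{X_t}{w_{t,a}})$, where $w_t$ is computed from the past. With $\Sigma_{t,a}=\E_t[Q_a^2X_tX_t^\top]$, it redraws $Q$ until
\[
\sum_aQ_a^2\,X_t^\top\Sigma_{t,a}^{-1}X_t\le dK\gamma^2,
\]
and then plays $A_t\sim Q$. To show that rejections are negligible, Lemma~4.2 of \citet{OMENW23} claims that $(Q_1X_t,\dots,Q_KX_t)$ is log-concave. But this matrix has rank at most one, and for $d,K\ge2$ its support is not convex. In fact, the rejection step prevents the learner from exploiting an arm that is best only on a small region.

\begin{theorem}\label{thm:counter}
Let $d=K=2$, $\gamma\ge1$ and $p=(16\gamma)^{-2}$. Let $\D$ be uniform on $[0,1]^2$, and let $\theta_{t,1}=(0,1)$ and $\theta_{t,2}=(p,0)$ for all $t$. However the $w_t$ are chosen, \cew{} either fails to terminate with positive probability or has $R_T\ge p^5T/390$.
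\end{theorem}

For the prescribed value $\gamma=4\log(10dKT)$, this regret is $\Omega(T/\log^{10}T)$. The contexts are log-concave and the losses lie in $[0,1]$, so with $m_t=0$ both Theorem~3.1 and Theorem~3.2 of \citet{OMENW23} would give $\tO(\sqrt T)$. The proof is in Appendix~\ref{app:counter}; our upper bounds do not depend on it.

\section{First- and Second-Order Bounds}\label{sec:results}

Our method, \alg, is shown in Algorithm~\ref{alg:main}. It is optimistic follow-the-regularized-leader over randomized policies. One tuning serves for both bounds.

\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\textbf{Parameters:} $\eta_1\ge\dots\ge\eta_T>0$, predictions $m_1,\dots,m_T$. Set $\hTheta_0=0$.\\
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Let $(\pi_t,B_t)$ be the saddle point of \eqref{eq:saddle} for $c=\eta_t(\hTheta_{t-1}+m_t)$.
\item Observe $X_t$, play $A_t\sim\pi_t(\cdot|X_t)$, and observe the loss.
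\item Form $\htheta_t$ by \eqref{eq:est} and set $\hTheta_t=\hTheta_{t-1}+\htheta_t$.
\end{enumerate}
\end{algorithm}

\subsection{Algorithm Description}

Let $\epsilon=1/(KT)=e^{-\Lambda}$, let $\Delta_\epsilon=\{q\in\Delta^K:\min_aq_a\ge\epsilon\}$, and let $\Pi_\epsilon$ be the set of measurable policies with values in $\Delta_\epsilon$. We use the shifted entropy $\phi(q)=q(\Lambda-\ln q)$. It is increasing and strictly concave on $[\epsilon,1]$, where it satisfies
\begin{equation}\label{eq:phi}
\Lambda q\le\phi(q)\le2\Lambda q\qquad\text{and}\qquad\epsilon\Lambda\le\phi(q)\le\Lambda .
\end{equation}
For $\pi\in\Pi_\epsilon$ and symmetric positive definite $B_1,\dots,B_K$, put
\[
G(\pi,B)=\sum_{a=1}^K\Big(\ln\det B_a-\E_X\big[\phi(\pi(a|X))\,\|B_aX\|\big]\Big).
\]
This function is convex in $\pi$ and concave in $B$. In each round the learner solves
\begin{equation}\label{eq:saddle}
\min_{\pi\in\Pi_\epsilon}\ \max_{B}\ \ \ipD{\pi}{c}+G(\pi,B).
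\end{equation}
Lemma~\ref{lem:saddle} shows that a saddle point $(\pi,B)$ exists, and that optimality in $B$ amounts to
\begin{equation}\label{eq:lewis}
\E_X\bigg[\phi(\pi(a|X))\,\frac{XX^\top}{\|B_aX\|}\bigg]=B_a^{-2}\qquad(a\in[K]).
\end{equation}
The loss estimate is
\begin{equation}\label{eq:est}
\htheta_t=m_t+r_tg_t,\qquad
g_{t,a}=\mathbf 1\{A_t=a\}\,\frac{\phi(\pi_t(a|X_t))}{\pi_t(a|X_t)}\,\frac{B_{t,a}^2X_t}{\|B_{t,a}X_t\|}.
\end{equation}
It is unbiased, since \eqref{eq:lewis} gives
\[
\E_t[r_tg_{t,a}]=B_{t,a}^2\,\E_X\bigg[\phi(\pi_t(a|X))\frac{XX^\top}{\|B_{t,a}X\|}\bigg](\theta_{t,a}-m_{t,a})=\theta_{t,a}-m_{t,a}.
\]
Moreover, $B_{t,a}^{-1}g_{t,a}$ vanishes for $a\ne A_t$, and for $a=A_t$ its length is at most $\phi(\pi_t(a|X_t))/\pi_t(a|X_t)$. So, by \eqref{eq:phi}, for every context and every arm played,
\begin{equation}\label{eq:bounded}
\|B_t^{-1}g_t\|\le2\Lambda .
\end{equation}

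\subsection{Results}

Let $\hV_t=\sum_{s\le t}r_s^2$, and set
\begin{equation}\label{eq:eta}
\eta_t=\frac14\sqrt{\frac{dK}{dK\Lambda^2+\hV_{t-1}}}.
\end{equation}

\begin{theorem}[Second-Order]\label{thm:second}
If $|\ip{X}{m_{t,a}}|\le1$ almost surely for all $t$ and $a$, then \alg{} with learning rates \eqref{eq:eta} satisfies
\[
R_T\le6\Lambda\sqrt{dKV_T}+5dK\Lambda^2 .
\]
For arbitrary predictions, the variant in Appendix~\ref{app:unbounded} satisfies this bound with constants $17$ and $12$ in place of $6$ and $5$.
\end{theorem}

\begin{theorem}[First-Order]\label{thm:first}
If the losses lie in $[0,1]$, then \alg{} with $m_t=0$ and learning rates \eqref{eq:eta} satisfies
\[
R_T\le12\Lambda\sqrt{dKL_T^*}+46dK\Lambda^2 .
\]
\end{theorem}

The argument of \citet{OMENW23} also uses $|r_t|\le2$. We include arbitrary predictions because their statement allows them. Like them, we omit additive terms polynomial in $d$, $K$ and $\log T$ when quoting rates. They omit $\tO(K^2d)$ for their inefficient algorithm and $\tO(K^{3/2}\sqrt d)$ for \cew. Our term $\tO(dK)$ exceeds the latter when $d>K$, but it is absorbed by $\tO(K\sqrt{dV_T})$ as soon as $V_T\ge d$.

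\subsection{Computational Efficiency}

For fixed $B$, the minimization in \eqref{eq:saddle} separates over contexts. At $x\ne0$, the best response $\pi_B(\cdot|x)$ is the unique minimizer over $\Delta_\epsilon$ of the strictly convex function
\begin{equation}\label{eq:pointwise}
f_x(q,B)=\sum_a\big(q_a\ip{x}{c_a}-\|B_ax\|\,\phi(q_a)\big),
\end{equation}
and at $x=0$ we take it to be uniform. Explicitly,
\[
\pi_B(a|x)=\max\Big\{\epsilon,\ \exp\Big(\Lambda-1+\frac{\nu-\ip{x}{c_a}}{\|B_ax\|}\Big)\Big\},
\]
where the normalizing scalar $\nu$ can be found by bisection. A policy is thus stored as the pair $(c,B)$. Finding $B$ is a concave maximization in $Kd(d+1)/2$ variables, whose value and gradient can be estimated by sampling from $\D$. As in \citet{OMENW23}, the regret theorems concern exact computation. We do not analyse numerical error.

\section{Analysis}\label{sec:analysis}

We first check that the algorithm is well defined. We use the envelope theorem \citep{D67}: if $f(q,B)$ and $\nabla_Bf(q,B)$ are continuous, $q$ ranges over a compact set, and the minimizing $q$ is unique, then $\min_qf(q,B)$ is differentiable in $B$, with gradient $\nabla_Bf$ evaluated at the minimizer.

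\begin{lemma}\label{lem:saddle}
For every $c$, problem \eqref{eq:saddle} has a saddle point $(\pi_B,B)$, and this point satisfies \eqref{eq:lewis}.
\end{lemma}

\begin{proof}
Minimizing over $\pi$ leaves the continuous, strictly concave function
\[
h(B)=\sum_a\ln\det B_a+\E_X\min_{q\in\Delta_\epsilon}f_X(q,B).
\]
We have $\phi\ge\epsilon\Lambda$ and $\E_X\|B_aX\|\ge\E_X\|B_aX\|^2/(\sigma\|B_a\|)\ge\lambda_{\min}\|B_a\|/\sigma$. Hence $h\to-\infty$ if some $B_a$ becomes unbounded or singular, and $h$ has a unique maximizer $B$. Let $\pi=\pi_B$. By the envelope theorem and dominated convergence, $\nabla_BG(\pi,B)=\nabla h(B)=0$. So $B$ maximizes the concave function $G(\pi,\cdot)$, and $(\pi,B)$ is a saddle point.

Let $M$ be the left side of \eqref{eq:lewis}. The gradient of $G$ with respect to the symmetric matrix $B_a$ is $B_a^{-1}-\frac12(B_aM+MB_a)$. In an orthonormal eigenbasis of $B_a$, with eigenvalues $b_i>0$, its vanishing reads $(b_i+b_j)M_{ij}=2\cdot\mathbf 1\{i=j\}/b_i$. Thus $M=B_a^{-2}$.
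\end{proof}

Being unique, the maximizer depends measurably on $c$. It is also bounded uniformly in $c$, because \eqref{eq:lewis} implies $d=\E_X[\phi(\pi(a|X))\|B_aX\|]\ge\epsilon\Lambda\lambda_{\min}\|B_a\|/\sigma$. So $g_t$ is bounded, and the expectations below exist.

The regularizer of our algorithm is $\Psi(\pi)=\sup_BG(\pi,B)$. Its range is controlled by rescaling $B$.

\begin{lemma}\label{lem:range}
For all $\pi,u\in\Pi_\epsilon$, we have $\Psi(u)\le\Psi(\pi)+dK\Lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, $\phi(u(a|x))\ge\epsilon\,\phi(\pi(a|x))$. Also $\ln\det B_a=\ln\det(\epsilon B_a)+d\Lambda$. Therefore $G(u,B)\le G(\pi,\epsilon B)+dK\Lambda$ for every $B$.
\end{proof}

Since $\Psi$ is finite at a saddle point, it is bounded. Adding a constant to $G$ does not change the algorithm, so from now on we assume that $\inf\Psi=0$, and hence $0\le\Psi\le dK\Lambda$. The last lemma says that the learner's policy stays nearly optimal when $c$ is perturbed.

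\begin{lemma}\label{lem:stab}
Let $(\pi,B)$ be the saddle point for $c$, and let $\|B^{-1}\delta\|\le1$. Then, for every $u\in\Pi_\epsilon$,
\[
\ipD{\pi}{c+\delta}+\Psi(\pi)\le\ipD{u}{c+\delta}+\Psi(u)+\frac{\|B^{-1}\delta\|^2}{\Lambda}.
\]
\end{lemma}

\begin{proof}
Fix $x\ne0$, and write $p=\pi(\cdot|x)$, $q=u(\cdot|x)$ and $y_a=\ip{x}{\delta_a}/\|B_ax\|$. By Cauchy--Schwarz, $|y_a|\le\|B_a^{-1}\delta_a\|\le1$. Let $D_a=q_a\ln(q_a/p_a)-q_a+p_a$ be the Bregman divergence of $-\phi$. First-order optimality of $p$ in \eqref{eq:pointwise} gives
\[
\sum_a\|B_ax\|\,D_a\le f_x(q,B)-f_x(p,B).
\]
As a function of $q_a>0$, the quantity $(p_a-q_a)y_a-D_a$ is largest at $q_a=p_ae^{-y_a}$. Thus
\[
(p_a-q_a)y_a-D_a\le p_a(e^{-y_a}-1+y_a)\le p_ay_a^2\le\phi(p_a)y_a^2/\Lambda .
\]
Multiply by $\|B_ax\|$, sum over $a$, and average over $x$ to get
\[
\ipD{\pi-u}{\delta}\le\ipD{u-\pi}{c}+G(u,B)-G(\pi,B)+\frac1\Lambda\sum_a\E_X\bigg[\phi(\pi(a|X))\frac{\ip{X}{\delta_a}^2}{\|B_aX\|}\bigg].
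\]
By \eqref{eq:lewis}, the last sum equals $\|B^{-1}\delta\|^2$. Finally, $G(u,B)\le\Psi(u)$ and $G(\pi,B)=\Psi(\pi)$.
\end{proof}

\paragraph{Second-order regret bound}
We now prove the first claim of Theorem~\ref{thm:second}. Put $\eta_0=\eta_1$ and
\[
\Phi_t=\inf_{u\in\Pi_\epsilon}\Big\{\ipD{u}{\hTheta_t}+\Psi(u)/\eta_t\Big\},
\]
so that $\Phi_0=0$. In round $t$, take $c=\eta_t(\hTheta_{t-1}+m_t)$ and $\delta=\eta_t(\htheta_t-m_t)$. Then $c+\delta=\eta_t\hTheta_t$. Since $|r_t|\le2$ and $\eta_t\le1/(4\Lambda)$, inequality \eqref{eq:bounded} gives $\|B_t^{-1}\delta\|\le2\Lambda\eta_t|r_t|\le1$. Using first $\Psi\ge0$ and $\eta_t\le\eta_{t-1}$, and then Lemma~\ref{lem:stab}, we obtain
\begin{equation}\label{eq:step}
\Phi_{t-1}+\ipD{\pi_t}{\htheta_t}\le\ipD{\pi_t}{\hTheta_t}+\frac{\Psi(\pi_t)}{\eta_t}\le\Phi_t+4\Lambda\eta_tr_t^2 .
\end{equation}
Summing over $t$ and applying Lemma~\ref{lem:range} shows that, for every $u\in\Pi_\epsilon$,
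\[
\sum_{t=1}^T\ipD{\pi_t-u}{\htheta_t}\le\frac{dK\Lambda}{\eta_T}+4\Lambda\sum_{t=1}^T\eta_tr_t^2\le4dK\Lambda^2+6\Lambda\sqrt{dK\hV_T}.
\]
The second step uses $dK\Lambda^2+\hV_{t-1}\ge\hV_t$ and $\sum_{t:r_t\neq0}r_t^2/\hV_t^{1/2}\le2\hV_T^{1/2}$.

Choose $u=(1-1/T)\pi^*+\epsilon$, the mixture of $\pi^*$ with the uniform policy, for which $\ipD{u-\pi^*}{\theta_t}\le2/T$. Taking expectations, unbiasedness and Jensen's inequality give
\[
R_T\le6\Lambda\sqrt{dKV_T}+4dK\Lambda^2+2 .
\]
As $2\le dK\Lambda^2$, the claim follows. \qed

\paragraph{First-order regret bound}
For Theorem~\ref{thm:first}, we may assume $R_T\ge0$. With $m_t=0$ and losses in $[0,1]$, we have $V_T\le L_T=L_T^*+R_T$. Writing $C=dK\Lambda^2$, Theorem~\ref{thm:second} yields
\[
R_T\le6\sqrt{CL_T^*}+6\sqrt{CR_T}+5C\le6\sqrt{CL_T^*}+\tfrac12R_T+23C,
\]
and it remains to rearrange. \qed

\section{Discussion}\label{sec:discussion}

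The algorithm can be read as a contextual form of the log-barrier method. If $d=1$ and $X\equiv1$, then $B_a=1/\phi(\pi(a))$, the regularizer is $-\sum_a\ln\phi(\pi(a))$ up to a constant, and \eqref{eq:est} is the importance-weighted estimate used by \citet{WL18}. In general, the dimension $dK$ enters only through the range of $\Psi$, while the cost per round in \eqref{eq:step} has no polynomial dependence on $d$ or $K$. This answers a question of \citet{OMENW23}: a first-order bound does not require an extra factor $\sqrt K$ over the worst-case rate.

Knowledge of $\D$ is needed to solve \eqref{eq:saddle}. We leave open whether the observed contexts can take its place at the same rate, and whether \eqref{eq:intro} has a high-probability counterpart.

\appendix

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

The losses do not change over time, so $\pi^*$ picks the better arm at almost every context, and no set of contexts contributes negative regret. Suppose that the algorithm terminates almost surely. Fix a round and condition on the past. We show that the regret in this round is at least $p^5/390$.

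Let $Q$ denote the probability proposed for arm~1. Given the context $x$, its density on $[0,1]$ is proportional to $e^{-\lambda(x)q}$, where $\lambda(x)=\ip{x}{w_{t,1}-w_{t,2}}$. Put $\alpha(x)=x^\top\Sigma_{t,1}^{-1}x$ and $\beta(x)=x^\top\Sigma_{t,2}^{-1}x$. The proposal is accepted when it lies in the interval
\[
I(x)=\{q\in[0,1]:\alpha(x)q^2+\beta(x)(1-q)^2\le4\gamma^2\},
\]
which has positive length for almost every $x$. Consider the boxes
\[
J=[\tfrac12,1]\times[0,\tfrac p{16}],\qquad J'=[\tfrac12,1]\times[\tfrac p4,\tfrac p3].
\]
Each has area at least $p/32$, and on each, arm~1 is better by at least $p/6$.

\paragraph{Case 1: $\alpha>16\gamma^2$ throughout one of the boxes.}
On that box every accepted $Q$ is below $1/2$. The regret is therefore at least $\frac p{32}\cdot\frac p6\cdot\frac12\ge p^5/390$.

\paragraph{Case 2: there are $y\in J$ and $z\in J'$ with $\alpha(y),\alpha(z)\le16\gamma^2$.}
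We first find a region where arm~1 is worse but is still proposed. By Cauchy--Schwarz,
\[
\tfrac14\le y_1^2\le\alpha(y)\,(\Sigma_{t,1})_{11}\le16\gamma^2\,\E_t[Q],
\]
so $\E_t[Q]\ge4p$. Where $\lambda(x)>1/p$, the conditional mean of $Q$ is at most $1/\lambda(x)<p$. Hence $\{\lambda\le1/p\}$ has area at least $3p$, and
\[
S=\{x\in[0,1]^2:\lambda(x)\le1/p,\ x_2\ge2p\}
\]
has area at least $p$. On $S$, arm~1 is worse by at least $p$.

Next we show that $I(x)$ is not too close to zero. Since $y_1z_2-y_2z_1\ge p/16$, Cramer's rule writes every $x\in[0,1]^2$ as a combination of $y$ and $z$ with coefficients of absolute value at most $16/p$. As $\sqrt\alpha$ is a norm, $\alpha(x)\le(128\gamma/p)^2=64/p^3$. If $\beta\ge1$, then $I(x)$ contains the minimizer $\beta/(\alpha+\beta)\ge1/(1+\alpha)$ of its defining quadratic. If $\beta<1$, it contains $1/(1+\alpha)$ itself. In both cases its right endpoint is at least $\tau=p^3/65$.

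Now let $x\in S$. Either $I(x)\subseteq[\tau/2,1]$, or $I(x)\supseteq[\tau/2,\tau]$. The proposal mass of $[\tau/2,\tau]$ is $e^{-\lambda(x)\tau/2}\ge1/2$ times that of $[0,\tau/2]$. So in either case the accepted $Q$ is at least $\tau/2$ with probability at least $1/3$, and arm~1 is played with probability at least $\tau/6$. The regret is at least $p\cdot p\cdot\tau/6=p^5/390$. \qed

\section{Proof of Theorem~\ref{thm:second} for Arbitrary Predictions}\label{app:unbounded}

The part of a prediction that lies outside $[-1,1]$ is an error known to the learner. It can be averaged instead of sampled, as in doubly robust estimation \citep{DLL11}. We may assume $V_T<\infty$. Since $\pi_t\ge\epsilon$ and $\lambda_{\min}>0$, this makes each $m_t$ integrable.

Let $\mu_t$ be $\ip{X_t}{m_{t,A_t}}$ clipped to $[-1,1]$, and split $r_t=r_t'+r_t''$ with
\[
r_t'=\ell_t(X_t,A_t)-\mu_t,\qquad r_t''=\mu_t-\ip{X_t}{m_{t,A_t}}.
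\]
Then $|r_t'|\le2$ and $r_t'r_t''\ge0$. As $r_t''$ is a known function of $(X_t,A_t)$, the learner can compute $s_t=\E_t|r_t''|$ and $\E_t[r_t''g_t]$ once $(\pi_t,B_t)$ is chosen. Put $\rho_t=|r_t'|+s_t$, so that
\[
\E_t[\rho_t^2]\le2\,\E_t[(r_t')^2+(r_t'')^2]\le2\,\E_t[r_t^2].
\]
With $C=dK\Lambda^2\ge8$, run Algorithm~\ref{alg:main} with
\[
\kappa_t=\Big(1+\frac1C\sum_{j<t}\rho_j^2\Big)^{1/2},\qquad
\eta_t=\frac1{6\Lambda\kappa_t},\qquad
\htheta_t=\mathbf 1\{s_t\le\kappa_t\}\big(m_t+r_t'g_t+\E_t[r_t''g_t]\big).
\]
Whether $s_t\le\kappa_t$ is decided before $X_t$ is drawn.

If $s_t\le\kappa_t$, then $\htheta_t$ is unbiased and $\rho_t\le3\kappa_t$. By \eqref{eq:bounded}, $\eta_t\|B_t^{-1}(\htheta_t-m_t)\|\le2\Lambda\eta_t\rho_t\le1$, so \eqref{eq:step} holds with $\rho_t$ in place of $r_t$. Also $\kappa_{t+1}\le2\kappa_t$, so the error term in \eqref{eq:step} is
\[
4\Lambda\eta_t\rho_t^2=\frac{2C(\kappa_{t+1}^2-\kappa_t^2)}{3\kappa_t}\le2C(\kappa_{t+1}-\kappa_t).
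\]

If $s_t>\kappa_t$, then $\hTheta_t=\hTheta_{t-1}$, and so $\Phi_{t-1}\le\Phi_t$. Moreover $\kappa_{t+1}-\kappa_t\ge\sqrt{1+1/C}-1\ge1/(3C)$. The regret of such a round is therefore at most $2\le6C(\kappa_{t+1}-\kappa_t)$.

Sum over both kinds of rounds, with the same comparator $u$ as in Section~\ref{sec:analysis}. Since $dK\Lambda/\eta_T=6C\kappa_T$,
\[
R_T\le\E\big[6C\kappa_T+6C(\kappa_{T+1}-1)\big]+2\le12C\,\E[\kappa_{T+1}]\le12\sqrt{C^2+2CV_T}\le17\sqrt{CV_T}+12C,
\]
which is the second claim of Theorem~\ref{thm:second}. \qed

\end{document}
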